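# Stabilization of uncertain scalar plants with symmetric quantizers and lossy channels: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the data rate theorem of Okano and Ishii, in corrected form. The plant is scalar and unstable, and its state and input coefficients vary in known intervals. Its output passes through a symmetric quantizer and a Markovian erasure channel. We characterize mean square stabilizability of the worst-case output for every number of quantization cells. The proof rests on one observation: a weighted sum of the width and the offset of an interval cannot be reduced by any control input. For an even number of cells we recover the original conditions, up to a misprinted exponent. For an odd number we obtain the exact threshold and show that the original rate bound can fail, though only when the relative uncertainty of the input coefficient exceeds that of the state coefficient.

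## 1 Introduction

This paper concerns the amount of communication needed to stabilize a plant whose coefficients are known only up to intervals. For a known linear plant, the critical data rate is determined by the unstable poles [2, 3]. Channels with Markovian losses or Markovian rates are treated in [4, 5].

For uncertain plants, sufficient rates were given in [6, 7]. Okano and Ishii obtained necessary rates and an optimal nonuniform quantizer for uncertain state coefficients, both without losses [8] and with Markovian losses [9]. Ranade and Sahai [10] studied the limits imposed by an uncertain input coefficient in the absence of quantization. The main theorem of Okano and Ishii in [1, Theorem 4] combines all of these effects for unstable scalar plants and symmetric quantizers. We know of no proof of it other than theirs.

The difficult direction is necessity. A controller may leave the set of possible outputs off center, and an encoder may use a range much larger than this set. The worst cell of the quantizer then need not be reachable. In [1] this is handled by optimizing the quantizer over two families of subranges, computing expansion rates by cases, and comparing each subrange with the full range. A renewal argument then accounts for the losses.

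We instead follow an interval of outputs that the plant can actually reach, and measure it by a quantity that no input can decrease. This removes the controller from the analysis. One telescoping sum then treats every position of the interval and every scale of the quantizer. The resulting lower bound holds along each loss sequence and is attained up to a constant factor, so a single $2\times2$ determinant settles both directions.

The quantity itself appears in [1] as the smallest admissible quantizer range, and the optimal quantizer and control law are also from [1]. Our contribution is its monotonicity under arbitrary inputs and the covering inequality for arbitrary intervals. Following the largest piece of a partitioned set is a version of the usual volume argument [2]. The second-moment recursion is standard for Markov jump systems [11] and was applied to data rates in [5].

The statement in [1] cannot be proved exactly as printed, because its rate bound is false for some plants when the number of cells is odd. We give a counterexample and prove a necessary and sufficient condition, which therefore contains every valid case of that statement.

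Section 2 fixes the model, and Section 3 states and proves the theorem. Section 4 applies the same quantity to the sufficient condition of [1] for plants of general order. Section 5 concludes.

*Notations:* Logarithms have base 2, and $\rho(\cdot)$ is the spectral radius. Intervals are nonempty and bounded, and may or may not contain their endpoints. An interval $I$ has width $\mu(I)$ and midpoint $c(I)$, and $\|I\|:=\sup_{y\in I}|y|$. Sums and products of sets are taken elementwise.

## 2 Problem setup

We use the model of [1]. The plant is
$$
y_{k+1}=a_{1,k}y_k+\dots+a_{n,k}y_{k-n+1}+b_ku_k .
$$
At each time the coefficients take arbitrary values
$$
a_{i,k}\in\mathcal A_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],\qquad
b_k\in\mathcal B:=[b^*-\delta,\,b^*+\delta],
$$
where $\epsilon_i\ge0$ and $0\le\delta<|b^*|$. The initial values $y_k$, $-n<k\le0$, lie in known intervals $Y_k$ of positive width.

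A *symmetric quantizer* is a partition of $[-1/2,1/2]$ into $N$ intervals of positive width, called cells, whose endpoints form a set symmetric about $0$. The data rate is $R=\log N$. At time $k$ the encoder sends the index of the cell $C$ containing $y_k/\sigma_k$, where $\sigma_k>0$ is a scale.

The packet arrives if $\gamma_k=1$ and is lost if $\gamma_k=0$. Here $\{\gamma_k\}$ is a Markov chain with $\gamma_0=1$. It moves from $1$ to $0$ with probability $p$ and from $0$ to $1$ with probability $q$, where $p,q\in(0,1)$. The decoder outputs $\mathcal Y_k=\sigma_kC$ after an arrival and $\mathcal Y_k=[-\sigma_k/2,\sigma_k/2]$ after a loss. For $k<0$ we put $\mathcal Y_k=Y_k$.

Arrivals are acknowledged, and both ends compute the scale from the data received so far. To prevent saturation, we require $\sigma_0\ge2\|Y_0\|$ and
$$
\sigma_{k+1}\ge2\,\|\mathcal Y^-_{k+1}+\mathcal Bu_k\|,\qquad
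\mathcal Y^-_{k+1}:=\sum_{i=1}^n\mathcal A_i\mathcal Y_{k-i+1}. \tag{1}
$$
The controller has the form $u_k=\sum_{i=1}^nf_{i,k}(\mathcal Y_{k-i+1})$ with arbitrary real-valued maps $f_{i,k}$.

**Definition 1.** For a given loss sequence, let $S_k$ be the supremum of $\|\mathcal Y_k\|$ over all admissible initial values and coefficient sequences. The feedback system is *mean square stable* if $\mathrm E[S_k^2]\to0$. It is *stabilizable with $N$ cells* if this holds for some symmetric $N$-cell quantizer, scales satisfying (1), and controller.

**Remark 2.** As in [1], the expectation is over the losses and is applied to the worst-case output. The proof in [1] implements the worst case by selecting an available cell at each arrival. Our result also holds under that reading: the necessity proof selects one reachable cell per arrival without using future losses, and the sufficiency proof works for every selection.

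## 3 Scalar plants case

Let $n=1$ and drop the index $i$, so that
$$
y_{k+1}=a_ky_k+b_ku_k,\qquad a_k\in\mathcal A=[a^*-\epsilon,\,a^*+\epsilon],\qquad b_k\in\mathcal B. \tag{2}
$$
As in [1], assume $|a^*|-\epsilon>1$. Put
$$
A:=|a^*|+\epsilon,\qquad \alpha:=\frac{\epsilon}{|a^*|},\qquad \beta:=\frac{\delta}{|b^*|},\qquad
\Delta:=\epsilon+\beta|a^*|,
$$
$$
r:=\frac{(1-\alpha)(1-\beta)}{(1+\alpha)(1+\beta)},\qquad
D:=1-(1-q)A^2,\qquad
\nu:=\sqrt{1+\frac{p(A^2-1)}{D}}\quad(\text{for }D>0).
$$
Our $r$ is the product $r_ar_b$ of [1]. The parity of $N$ enters through
$$
\kappa_N:=\begin{cases}1&\text{if $N$ is even},\\ (1-\beta^2)/(1-\alpha^2)&\text{if $N$ is odd}.\end{cases}
$$

**Theorem 3.** *Consider the plant (2) with $|a^*|-\epsilon>1$ and $\delta<|b^*|$. The system is stabilizable with $N$ cells, in the sense of Definition 1, if and only if*
$$
\Delta<1, \tag{3}
$$
$$
q>1-\frac1{A^2}+\Delta^2\,\frac{p\,(1-A^{-2})}{1-\Delta^2}, \tag{4}
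$$
$$
N>\begin{cases}\dfrac{\log\{(1-\Delta\nu)^2/\kappa_N\}}{\log r}&\text{if }\Delta>0,\\[2mm] |a^*|\,\nu&\text{if }\Delta=0.\end{cases} \tag{5}
$$
*Conditions (3) and (4) together are equivalent to $D>0$ and $\Delta\nu<1$, so (5) is well defined when they hold.*

We compare this with [1, Theorem 4]. That theorem lists (3), the inequality (4) with $p^2$ in place of $p$, and a bound $R>R_{\rm nec}$, which is (5) with $1$ in place of $\kappa_N$. It asserts that these are necessary for all $N$ and sufficient for even $N$.

The exponent in $p^2$ is a misprint. Since $p^2<p$, the printed inequality follows from (4) and is indeed necessary. However, it does not imply $\Delta\nu<1$, which [1] deduces from it and uses for sufficiency. For instance, it holds for $(a^*,\epsilon,b^*,\delta,p,q)=(2,0,1,0.25,0.5,0.85)$, where $\Delta\nu\approx1.09$. With this exponent repaired, the two theorems agree for even $N$.

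For odd $N$ and $\beta\le\alpha$ we have $\kappa_N\ge1$, so (5) implies $R>R_{\rm nec}$. For odd $N$ and $\beta>\alpha$, the inequality $\kappa_N\ge r$ still gives $\log(N+1)>R_{\rm nec}$. The printed bound itself can fail in this case.

**Example 4.** Take $a^*=1.6$, $\epsilon=0$, $b^*=1$, $\delta=0.5$, $p=0.02$, $q=0.9$ and $N=3$. Then $r=1/3$, $\Delta=0.8$, $\kappa_3=3/4$, $D=0.744$ and $\nu^2=323/310$. Hence $1.02<\nu<1.03$, so $\Delta\nu<1$ and
$$
\kappa_3r^3=\tfrac1{36}<0.176^2<(1-\Delta\nu)^2<0.184^2<\tfrac1{27}=r^3 .
$$
Thus three cells suffice, although $\log3<R_{\rm nec}$.

The scheme is easy to check directly. Cut the range $[-1,1]$ at $\pm0.6$. Apply $u=0$ on the middle cell, $u=-1.28$ on the right cell and $u=1.28$ on the left cell. Every possible next output lies in $[-0.96,0.96]$, and $0.96\,\nu<1$. The step of [1] that fails is the comparison $N^{(\rm o)}>N^{(\rm e)}$ of its odd and even thresholds, which holds exactly when $\beta<\alpha$.

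Section 3.1 contains the deterministic part of the proof of Theorem 3, and Section 3.2 completes it.

### 3.1 Expansion of an interval under control and quantization

We measure an interval $I$ by
$$
V(I):=\mu(I)+2\beta|c(I)|=\sup_{z,z'\in I}\bigl|(1+\beta)z-(1-\beta)z'\bigr| . \tag{6}
$$
The two expressions agree because $(1+\beta)I-(1-\beta)I$ has midpoint $2\beta c(I)$ and width $2\mu(I)$. It follows that $V$ is monotone under inclusion, that $V(tI)=|t|V(I)$ for real $t$, and that $V(I)\le2\|I\|$.

**Lemma 5.** *For every interval $I$ and every $u\in\mathbb R$, we have $V(I+\mathcal Bu)\ge V(I)$. For $u=-c(I)/b^*$, we have $2\|I+\mathcal Bu\|=V(I)$.*

**Proof.** Adding $\mathcal Bu$ increases the width by $2\delta|u|$. It shifts the midpoint by $b^*u$, which lowers $2\beta|c|$ by at most $2\delta|u|$. For $u=-c(I)/b^*$, the new midpoint is $0$ and the new width is $V(I)$. $\square$

Next put $\Lambda:=(1+\beta)A$, so that $r\Lambda=(1-\beta)(|a^*|-\epsilon)$ and $(1-r)\Lambda=2\Delta$. Define
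$$
g_0:=0,\qquad g_1:=\frac1A,\qquad g_{j+2}:=rg_j+\frac2\Lambda . \tag{7}
$$
Then $1-\Delta g_{j+2}=r(1-\Delta g_j)$ and $1-\Delta g_1=(1-\beta)/(1+\alpha)$. Therefore
$$
1-\Delta g_j=\sqrt{\kappa_jr^j},\qquad\text{and}\qquad g_j=j/|a^*|\ \text{ if }\Delta=0. \tag{8}
$$
In particular, $g_{j+2}-g_j=2(1-\Delta g_j)/\Lambda>0$.

The next lemma identifies $1/g_N$ as the best expansion rate per received packet. The quantizer in part (b) is that of [1], and the recursion between neighboring boundary points also occurs in [1, 8].

**Lemma 6.**

*(a) Fix a symmetric $N$-cell quantizer, a scale $\sigma>0$ and an interval $I\subset[-\sigma/2,\sigma/2]$. Call the nonempty sets $I\cap\sigma C$, where $C$ is a cell, the pieces of $I$. Then some piece $J$ satisfies $V(\mathcal AJ)\ge V(I)/g_N$.*

*(b) For the quantizer with boundary points $\pm g_j/(2g_N)$, where $0\le j\le N$ and $j\equiv N \pmod 2$, every cell $C$ satisfies $V(\mathcal AC)=1/g_N$.*

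**Proof.** Since $V$ is invariant under reflection, we may assume $a^*>0$.

(a) Let $x\le y$ be the endpoints of $I$. By symmetry we may assume $x+y\ge0$. Let $W$ be the largest value of $V(\mathcal AJ)$ over the pieces. If $z,z'$ lie in the closure of one piece, then (6), applied to the pairs $(Az,(a^*-\epsilon)z')$ and $(Az,Az')$, gives
$$
z\le rz'+\frac W\Lambda,\qquad\qquad 2z\le(1-\beta)(z+z')+\frac WA . \tag{9}
$$

Let $\pi(t)$ be the point of $[x,y]$ nearest to $t$. The map $\pi$ sends the two endpoints of any scaled cell into the closure of one piece. Indeed, if the images differ, the open interval between them lies in both $I$ and that cell. If they coincide, the claim holds because the closures of the pieces cover $[x,y]$.

Let $t_0<\dots<t_m=\sigma/2$ be the nonnegative scaled boundary points, where $m=\lfloor N/2\rfloor$, and put $z_l:=\pi(t_l)$. Then $z_m=y$, and (9) gives $z_{l+1}\le rz_l+W/\Lambda$. Iterating, we obtain
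$$
V(I)=2y-(1-\beta)(x+y)\le\frac{2W}{\Lambda}\sum_{l=0}^{m-1}r^l+e,
\qquad e:=2r^mz_0-(1-\beta)(x+y).
$$
By (7), the desired bound $V(I)\le g_NW$ follows once we show $e\le r^mg_{N-2m}W$.

If $N$ is even, then $t_0=0$, so $2z_0=2\max\{x,0\}\le x+y$. Since $r^m\le r\le1-\beta$, we get $e\le0$.

If $N$ is odd, the central cell has endpoints $\pm t_0$. Put $z':=\pi(-t_0)=\max\{x,-t_0\}$. Then $z_0+z'\le x+y$, because either $z'=x$, or else $z'=-t_0$ and $z_0\le t_0$. The second inequality in (9) gives $2z_0\le(1-\beta)(x+y)+W/A$. Since $r\le1$, we get $e\le r^mW/A$.

(b) We have $V(\mathcal A[g_j,g_{j+2}])=\Lambda(g_{j+2}-rg_j)=2$ and $V(\mathcal A[-g_1,g_1])=2Ag_1=2$. Reflecting and scaling by $1/(2g_N)$ gives the claim. $\square$

### 3.2 Derivation of the conditions in Theorem 3

Put $w:=1/g_N$ and
$$
\eta_k:=\begin{cases}A&\text{if }\gamma_k=0,\\ w&\text{if }\gamma_k=1,\end{cases}
\qquad \Pi_k:=\eta_0\cdots\eta_{k-1},\qquad \Pi_0:=1 .
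$$
We show that stabilizability is equivalent to $\mathrm E[\Pi_k^2]\to0$, and then evaluate this condition.

**Proof of Theorem 3.** *(Necessity)* Fix a scheme and a loss sequence. We construct intervals $I_k$, starting with $I_0:=Y_0$. Each $I_k$ is the set of values of $y_k$ on a family of admissible trajectories that have all delivered the same data before time $k$.

These trajectories share $\sigma_k$, and $I_k\subset[-\sigma_k/2,\sigma_k/2]$ because there is no saturation. If $\gamma_k=1$, let $J_k$ be the piece of $I_k$ given by Lemma 6(a). If $\gamma_k=0$, let $J_k:=I_k$, and note that $\mathcal AJ_k$ contains $AI_k$ or $-AI_k$. In both cases $V(\mathcal AJ_k)\ge\eta_kV(I_k)$.

The trajectories with $y_k\in J_k$ share the estimate $\mathcal Y_k\supset J_k$ and the input $u_k$. Since $a_k$ and $b_k$ are free, we may continue with $I_{k+1}:=\mathcal AJ_k+\mathcal Bu_k$. By Lemma 5,
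$$
V(I_{k+1})\ge V(\mathcal AJ_k)\ge\eta_kV(I_k).
$$
Consequently
$$
2AS_k\ge2A\|J_k\|\ge V(\mathcal AJ_k)\ge\Pi_{k+1}V(Y_0).
$$
As $V(Y_0)>0$, mean square stability forces $\mathrm E[\Pi_k^2]\to0$.

*(Sufficiency)* Use the quantizer of Lemma 6(b) together with
$$
\sigma_{k+1}=V(\mathcal Y^-_{k+1}),\qquad u_k=-c(\mathcal Y^-_{k+1})/b^* . \tag{10}
$$
By Lemma 5, this satisfies (1). Here $\mathcal Y^-_{k+1}=\mathcal A\mathcal Y_k$, so $\sigma_{k+1}=A\sigma_k$ after a loss. After an arrival, $\sigma_{k+1}=w\sigma_k$ whichever cell was sent. Hence $S_k\le\sigma_0\Pi_k/2$, and $\mathrm E[\Pi_k^2]\to0$ implies mean square stability.

*(Evaluation)* Let $v_k$ be the row vector with entries $\mathrm E[\Pi_k^2\mathbf 1\{\gamma_k=i\}]$ for $i=0,1$. The Markov property gives
$$
v_{k+1}=v_kM,\qquad v_0=(0,1),\qquad
M:=\begin{bmatrix}(1-q)A^2&qA^2\\ pw^2&(1-p)w^2\end{bmatrix}.
$$
Both $M$ and $v_1$ have positive entries, so $\mathrm E[\Pi_k^2]\to0$ if and only if $\rho(M)<1$.

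The characteristic polynomial $\chi$ of $M$ is negative at the diagonal entry $(1-q)A^2=1-D$. It therefore has one real root on each side of $1-D$. The larger root is $\rho(M)$, since the trace is positive. Thus $\rho(M)<1$ exactly when $D>0$ and $\chi(1)>0$. For $D>0$, the identity $qA^2-D=A^2-1$ gives
$$
\chi(1)=D\{1-(1-p)w^2\}-pqA^2w^2=D(1-\nu^2w^2).
$$
So the system is stabilizable if and only if
$$
D>0\quad\text{and}\quad\nu<g_N .
$$

If $\Delta=0$, then by (8) the inequality $\nu<g_N$ is (5). If $\Delta>0$, it reads $1-\Delta\nu>\sqrt{\kappa_Nr^N}$, which says that $\Delta\nu<1$ and (5) holds. Finally, the pair of conditions $D>0$ and $\Delta\nu<1$ is equivalent to
$$
\Delta<1\quad\text{and}\quad(1-\Delta^2)D>\Delta^2p(A^2-1).
$$
Since $D=A^2(q-1+A^{-2})$, these are (3) and (4). $\square$

**Remark 7.** The necessity proof uses neither the form of the controller nor the time invariance of the quantizer. It applies whenever the inputs, scales and symmetric $N$-cell quantizers are causal functions of the received data and saturation does not occur. It also bounds the true worst-case output from below, since every point of $J_k$ is reached by a trajectory.

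## 4 General order plants case

Widths and midpoints add under sums of intervals, so $V(I+I')\le V(I)+V(I')$. This yields the sufficient condition of [1, Section 4].

Suppose that some $\mathcal A_i\ne\{0\}$, so that the scales in (10) are positive. Fix a symmetric quantizer and numbers $\bar w_i\ge\max_CV(\mathcal A_iC)$, where $C$ ranges over the cells. Put $\theta_i(0):=|a_i^*|+\epsilon_i$ and $\theta_i(1):=\bar w_i$.

For $k\ge n-1$, the vectors $\Gamma_k:=(\gamma_{k-n+1},\dots,\gamma_k)$ form a Markov chain on $\{0,1\}^n$. Let $P$ be its transition matrix. Let $H_{\Gamma_k}$ be the $n\times n$ companion matrix with ones on the superdiagonal and last row $(\theta_n(\gamma_{k-n+1}),\dots,\theta_1(\gamma_k))$. With the states ordered as in $P$, define
$$
F:=(P^T\otimes \mathrm{Id}_{n^2})\,\operatorname{diag}_{\Gamma}(H_\Gamma\otimes H_\Gamma).
$$

**Theorem 8.** *In this setting, if $\rho(F)<1$, then the control law (10) makes the system mean square stable.*

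The proof is in the Appendix.

**Remark 9.** A central cell with endpoints $\pm h$ has $V(\mathcal A_iC)=2(|a_i^*|+\epsilon_i)h$. A cell with endpoints $0\le h<h'$, or its mirror image, has
$$
V(\mathcal A_iC)=\begin{cases}(1+\beta)(|a_i^*|+\epsilon_i)h'-(1-\beta)(|a_i^*|-\epsilon_i)h&\text{if }0\notin\mathcal A_i,\\ 2(\epsilon_i+\beta|a_i^*|)h'&\text{if }0\in\mathcal A_i.\end{cases}
$$
Maximizing over the cells gives the constants $\bar w_i$ of [1], provided the factor $\delta|a_i^*|/|b^*|$ in its definition of $\bar w_i^{(1)}$ is read as $\delta/|b^*|$, the factor used in its appendix.

## 5 Conclusion

For unstable scalar plants with symmetric quantizers, no input decreases $V$, and the worst case multiplies it by at least $1/g_N$ per arrival and by at least $A$ per loss. The scheme of [1] attains both factors. These facts give the exact stabilizability condition for every $N$, including the correction needed for odd $N$. Symmetry of the cells is used in Lemma 6(a), and we make no claim about asymmetric quantizers.

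## Appendix A. Proof of Theorem 8

Lemma 5 gives (1), and the additivity of midpoints shows that the input in (10) has the required form. For $k\ge n-1$, subadditivity of $V$ gives
$$
\sigma_{k+1}\le\sum_{i=1}^nV(\mathcal A_i\mathcal Y_{k-i+1})\le\sum_{i=1}^n\theta_i(\gamma_{k-i+1})\,\sigma_{k-i+1}.
$$
As in [1], we compare with a Markov jump system. Only finitely many data histories are possible before time $n-1$. Hence some constant vector $\zeta_{n-1}$ dominates $(\sigma_0,\dots,\sigma_{n-1})^T$ entrywise in all of them. Put $\zeta_{k+1}:=H_{\Gamma_k}\zeta_k$. The matrices are nonnegative, so $\zeta_k$ dominates $(\sigma_{k-n+1},\dots,\sigma_k)^T$ on every trajectory. In particular, its last entry is at least $2S_k$.

Stack the vectors $\mathrm E[(\zeta_k\otimes\zeta_k)\mathbf 1\{\Gamma_k=\Gamma\}]$, $\Gamma\in\{0,1\}^n$, into a single vector $\xi_k$. The Markov property gives $\xi_{k+1}=F\xi_k$. If $\rho(F)<1$, then $\xi_k\to0$, and so $\mathrm E[S_k^2]\to0$. $\square$
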